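\documentclass{llncs}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A sharp converse to Mirsky's inequality for tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The singular values of a matrix can be moved to any other admissible values by a perturbation of the same size. This fact underlies the convex analysis of spectral functions. We establish its analogue for arbitrary real tensors. If the squared singular values of a tensor are within $\varepsilon$ of attainable ones, then a tensor at distance at most $\sqrt{\kappa\varepsilon}$ attains them exactly. The square root is optimal, and we determine the growth of the best constant: for $n\times\cdots\times n$ tensors of any fixed order $D\ge3$, it is $\kappa=2^{\Theta(\sqrt n)}$. As an application, the linear inequalities that describe the attainable squared singular values need integer coefficients of size $2^{\Theta(\sqrt n)}$.
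\end{abstract}

\section{Introduction}
\subsection{Background}

Von Neumann's trace inequality is equivalent to Mirsky's inequality $\|\sigma(X)-\sigma(Y)\|_2\le\|X-Y\|_F$ \cite{Mirsky}. For matrices it has an exact converse: given $X$ and any admissible $s$, equality holds for some $Y$ with $\sigma(Y)=s$. Lewis's formulas for conjugates and subdifferentials of spectral functions \cite{Lewis} rest on these two facts. Chr\'etien and Wei studied the inequality for tensors \cite{CW2} and extended Lewis's approach to orthogonally decomposable tensors \cite{CW1}, whose diagonal entries can be changed freely. They also raised the question of describing the image of the spectrum \cite{CW1,CW3}. For a general tensor, the singular values of the different modes constrain each other, and changing them in one mode disturbs all the others.

We answer the following question: how far must a tensor be moved to give it a prescribed, attainable spectrum? Theorem \ref{main} gives a square root bound for all tensors and all targets, including repeated and zero singular values. It also determines the logarithm of the best constant, up to factors depending only on the order, in every format with three large dimensions. In particular, there are two attainable spectra of unit $n\times n\times n$ tensors at distance $2^{-c\sqrt n}$ such that a tensor with the first is at distance at least $c$ from every tensor with the second.

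The closest earlier work is that of Hackbusch and Uschmajew \cite{HU} and of Hackbusch, Kressner and Uschmajew \cite{HKU}. The latter shows that, at almost every cubic tensor, all first order perturbations of the singular values are possible, apart from trivial restrictions. That result is local, and it does not apply to orthogonally decomposable tensors or to the boundary of the attainable set. See \cite{DSD,Kramer} for further work on attainability.

The squared spectrum is also an instance of a moment map. Its image is therefore a polyhedral cone \cite{Kirwan}, the same over $\R$ and $\mathbb C$ \cite{OS}, and has been described in \cite{Franz,Klyachko,Ressayre,VW}. We recover these facts along the way, and our description is a variant of those. Qualitative openness of moment maps is studied in \cite{Sjamaar,Knop}. For a fixed target, the square root is familiar from gradient inequalities going back to Neeman \cite{Neeman}. For frames and a flat target, our question is the Paulsen problem, where polynomial \cite{KLLR,HM} and, over $\mathbb C$, optimal \cite{CP} bounds are known. To our knowledge, neither a square root bound uniform over all spectra nor an exponential lower bound was known for tensors. We do not determine the best constant for special targets, such as the spectra of orthogonally decomposable tensors.

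\subsection{Notations}

We consider tensors in $\R^{n_1\times\cdots\times n_D}$, with $D\ge3$ and $n_1\ge\cdots\ge n_D$. We assume $n_1\le n_2\cdots n_D$, since a larger $n_1$ only adds zero singular values. Put
\[
m=n_1+\cdots+n_D,\qquad n=\min(n_1,n_2n_3),\qquad k=\min(n_3,\sqrt n),\qquad \Lambda=k\log\frac{2n}{k^2}.
\]
For cubic tensors, $n$ is the common dimension and $\Lambda=\sqrt n\log2$. The letters $c,C$ denote positive absolute constants, and $C_D$ a constant depending only on $D$. Their values may change from line to line. Since $m\le Dn^{D-1}$ and $\log(2n)\le4\Lambda$, we have $m\le e^{C_D\Lambda}$.

Let $\Omega=\prod_d\{1,\ldots,n_d\}$. We write $h\in\R^m$ as $(h^{(1)},\ldots,h^{(D)})$ with $h^{(d)}\in\R^{n_d}$. For $\omega\in\Omega$, the vector $e_\omega\in\R^m$ has a one in place $\omega_d$ of block $d$, for each $d$, and zeros elsewhere. We set
\[
h_\omega=\langle h,e_\omega\rangle=h^{(1)}_{\omega_1}+\cdots+h^{(D)}_{\omega_D},
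\]
and denote by $h\X$ the tensor with entries $h_\omega\X_\omega$. The mode-$d$ matricization of $\X$ is $\X_{(d)}$, and $\X\times_dA$ is the tensor whose mode-$d$ matricization is $A\X_{(d)}$.

\section{Basics on the spectrum}
\subsection{The spectrum of a tensor}

Let $G^{(d)}(\X)=\X_{(d)}\X_{(d)}^*$, and let $\lambda^{(d)}(\X)$ be the vector of its eigenvalues in nonincreasing order. The \emph{squared spectrum} of $\X$ is
\[
\lambda(\X)=(\lambda^{(1)}(\X),\ldots,\lambda^{(D)}(\X))\in\R^m .
\]
The spectrum of \cite{CW1} is $\sigma(\X)=\sqrt{\lambda(\X)/D}$, taken entrywise. Mirsky's inequality in each mode gives
\begin{equation}\label{mirsky}
\|\sigma(\X)-\sigma(\Y)\|_2\le\|\X-\Y\|_F .
\end{equation}
After an orthogonal change of basis in each mode (unitary, for complex tensors), we have $G^{(d)}(\X)=\diag\lambda^{(d)}(\X)$ for all $d$ \cite{DDV}. We then say that $\X$ is in \emph{HOSVD form}. In this case,
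\begin{equation}\label{hosvd}
\lambda(\X)=\sum_{\omega\in\Omega}|\X_\omega|^2e_\omega .
\end{equation}

\subsection{Removable sets}

The following definition describes sets of entries of a generic tensor that can be cleared by triangular elimination. It is a form of the tangent map criterion of \cite{Ressayre,VW}.

\begin{definition}\label{rem}
A set $F\subset\Omega$ is \emph{removable} if there is a real tensor $\T$ vanishing on $F$ such that the linear map
\[
(N^{(1)},\ldots,N^{(D)})\longmapsto\Big(\sum_{d=1}^D\T\times_dN^{(d)}\Big)\Big|_F ,
\]
defined on strictly lower triangular matrices, is onto $\R^F$.
\end{definition}

The empty set is removable, and so is any subset of a removable set. Let $\K$ be the polyhedral cone of all $q\in\R^m$ such that each block $q^{(d)}$ is nonincreasing and
\[
q\in\operatorname{cone}\{e_\omega:\omega\notin F\}\qquad\text{for every removable }F.
\]

\begin{proposition}\label{necessary}
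For every real or complex tensor $\X$, we have $\lambda(\X)\in\K$.
\end{proposition}

\begin{proof}
We use the classical Hersch--Zwahlen argument. Assume that $\X$ is in HOSVD form. Let $F$ be removable, and let $g\in\R^m$ satisfy $g_\omega\ge0$ for $\omega\notin F$. By Farkas' lemma, it suffices to show that $\langle g,\lambda(\X)\rangle\ge0$.

Consider the polynomial map
\[
(\mathcal S,L^{(1)},\ldots,L^{(D)})\longmapsto\X'=\mathcal S\times_1L^{(1)}\cdots\times_DL^{(D)},
\]
where $\mathcal S$ is a complex tensor vanishing on $F$ and the $L^{(d)}$ are complex unit lower triangular matrices. Its differential at $(\T,I,\ldots,I)$ is onto. Its image therefore contains a nonempty Zariski open set and is dense. Fix $\X'$ in the image.

Orthonormalize the rows of $(L^{(d)})^{-1}$ in order of nondecreasing $g^{(d)}_i$, keeping each row in its place. This gives a unitary matrix $U^{(d)}$. Each entry $\mathcal S'_\omega$ of $\mathcal S'=\X'\times_1U^{(1)}\cdots\times_DU^{(D)}$ is a linear combination of entries $\mathcal S_{\omega'}$ with $g_{\omega'}\le g_\omega$. Hence $\mathcal S'_\omega=0$ when $g_\omega<0$, and
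\begin{equation}\label{positive}
0\le\sum_\omega g_\omega|\mathcal S'_\omega|^2=\sum_{d,i}g_i^{(d)}\big(U^{(d)}G^{(d)}(\X')U^{(d)*}\big)_{ii}.
\end{equation}

Fix $d$ and drop it from the notation. Put $\mu_i=(UG(\X)U^*)_{ii}=\sum_j|U_{ij}|^2\lambda_j$. For $I=\{i:g_i\le t\}$, the rows of $U$ indexed by $I$ span the same space as the corresponding rows of $L^{-1}$. This space meets the span of the first $l$ coordinate vectors in dimension at least $|I\cap\{1,\ldots,l\}|$. Thus
\[
\sum_{j\le l}\sum_{i\in I}|U_{ij}|^2\ge|I\cap\{1,\ldots,l\}|\qquad\text{for all }l.
\]
Summation by parts gives $\sum_{i\in I}\mu_i\ge\sum_{i\in I}\lambda_i$. Since $\sum_i\mu_i=\sum_i\lambda_i$, integrating over $t$ gives $\sum_ig_i\mu_i\le\sum_ig_i\lambda_i$. Together with (\ref{positive}), this yields
\[
\langle g,\lambda(\X)\rangle\ge-\|g\|_2\sum_d\|G^{(d)}(\X')-G^{(d)}(\X)\|_F .
\]
Let $\X'$ tend to $\X$. \qed
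\end{proof}

\section{The inverse problem for the spectrum}

We can now state the main result.

\begin{theorem}\label{main}
There is a constant $\kappa$, depending only on the format, with the following property. For every real tensor $\X$ and every $q\in\K$, there is a real tensor $\Y$ such that
\begin{equation}\label{bound}
\lambda(\Y)=q\qquad\text{and}\qquad\|\X-\Y\|_F^2\le\kappa\,\|\lambda(\X)-q\|_2 .
\end{equation}
In particular, $\K$ is the image of $\lambda$. The least such constant satisfies
\[
e^{c\Lambda}\le\kappa\le e^{C_D\Lambda},
\]
where the lower bound holds whenever $n_3$ exceeds an absolute constant $n_0$.
\end{theorem}

Thus $\kappa=2^{\Theta(\sqrt n)}$ for cubic tensors of fixed order. For the format $n\times n\times k$ with $n_0<k\le n^{0.49}$, we get $\kappa=n^{\Theta(k)}$.

In terms of $\sigma$, the theorem is a converse to (\ref{mirsky}). For every $\X$ and every attainable spectrum $s$,
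\[
\|\sigma(\X)-s\|_2^2\ \le\ \min_{\sigma(\Y)=s}\|\X-\Y\|_F^2\ \le\ \kappa\sqrt D\,\big(\|\X\|_F+\|s\|_2\big)\,\|\sigma(\X)-s\|_2 .
\]

This section proves the upper bound. We minimize the spectral error plus a multiple of the squared distance to $\X$. If the error is not halved, second order optimality produces a removable set. Rounding the residual then gives an inequality that is valid on $\K$ and violated by $q$. The lower bound is proved in Section \ref{lower}.

\subsection{A technical prerequisite: Hoffman's bound}

We use Hoffman's error bound \cite{Hoffman} in the following form; see \cite{CGST} or \cite[Theorem 10.5]{Schrijver}.

\begin{theorem}\label{hoffman}
Let $A$ be an integer matrix with $N$ columns whose minors are at most $\Delta\ge1$ in absolute value, and let $\tau\ge0$. If every entry of $Az$ is at least $-\tau$, then there is $z'$ with $Az'\ge0$ and $\|z-z'\|_\infty\le N\Delta\tau$.
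\end{theorem}

\subsection{Penalized minimizers}

The next lemma is a quantitative counterpart of the Hessian computations for moment maps in \cite{Kirwan,VW}. It requires no gap between singular values.

\begin{lemma}\label{second}
Let $q\in\R^m$ have nonincreasing blocks, let $0<\delta\le1$, and put $\eta=\delta^3/(8D)$. Let $\Y$ minimize
\[
J(\Y)=\|\lambda(\Y)-q\|_2+\eta\|\Y-\X\|_F^2 .
\]
Suppose that $\Y$ is in HOSVD form and that $\varepsilon=\|\lambda(\Y)-q\|_2>\frac12\|\lambda(\X)-q\|_2$. Put $h=(\lambda(\Y)-q)/\varepsilon$. Then
\begin{equation}\label{gradient}
\|h\Y\|_F^2\le2\eta\varepsilon ,
\end{equation}
and the set $F=\{\omega:h_\omega<-\delta\}$ is removable.
\end{lemma}

\begin{proof}
We first bound $J(\Y+t\Z)$ for an arbitrary tensor $\Z$. Fix a mode and drop it from the notation. Let $Y,Z$ be the matricizations, and put
\[
Q=\diag q,\qquad B=YZ^T+ZY^T .
\]
Call a pair $i<j$ an \emph{ascent} if $h_i<h_j$. For an ascent,
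\[
q_i-q_j=\lambda_i(\Y)-\lambda_j(\Y)+\varepsilon(h_j-h_i)>0 .
\]
Define a skew-symmetric matrix $S$ by $S_{ij}=B_{ij}/(q_i-q_j)$ for ascents and $S_{ij}=0$ for the other pairs $i<j$. The Hoffman--Wielandt inequality gives, in this mode,
\[
\|\lambda(\Y+t\Z)-q\|_2^2\le\|G(\Y+t\Z)-e^{-tS}Qe^{tS}\|_F^2 .
\]
The matrix on the right equals
\[
\varepsilon\diag h+t\big(B-[Q,S]\big)+t^2\big(ZZ^T-\tfrac12[[Q,S],S]\big)+O(t^3).
\]
Here $\widetilde B=B-[Q,S]$ is obtained from $B$ by setting the entries $(i,j)$ and $(j,i)$ to zero for every ascent. Moreover,
\[
\langle\diag h,[[Q,S],S]\rangle=-2\sum_{i<j}(h_i-h_j)(q_i-q_j)S_{ij}^2\ge0 .
\]
Expanding the square and summing over the modes, we obtain
\[
\|\lambda(\Y+t\Z)-q\|_2^2\le\varepsilon^2+4t\varepsilon\langle h\Y,\Z\rangle+t^2\big(2\varepsilon\langle h\Z,\Z\rangle+R\big)+O(t^3),
\]
where $R=\sum_d\|\widetilde B^{(d)}\|_F^2$. Since $\sqrt{\varepsilon^2+x}\le\varepsilon+x/(2\varepsilon)$, minimality of $\Y$ implies
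\begin{equation}\label{optimal}
h\Y=\eta(\X-\Y),\qquad\langle h\Z,\Z\rangle+\frac R{2\varepsilon}+\eta\|\Z\|_F^2\ge0\quad\text{for all }\Z .
\end{equation}
Also $\eta\|\Y-\X\|_F^2\le J(\X)\le2\varepsilon$. This and the first identity give (\ref{gradient}).

Write $\Y=\T+\W$, where $\T$ vanishes on $F$ and $\W$ is supported on $F$. By (\ref{gradient}), $\|\W\|_F^2\le2\eta\varepsilon/\delta^2$. Suppose that the map of Definition \ref{rem} is not onto for this $\T$. Then there is a unit tensor $\Z$, supported on $F$, such that in every mode the rows of the matricizations satisfy
\[
\langle Z_j,T_i\rangle=0\qquad\text{for }i<j .
\]
We also have
\[
\langle Z_i,T_j\rangle=0\qquad\text{whenever }h_i\ge h_j ,
\]
because replacing the index $i$ by $j$ keeps an element of $F$ in $F$. So $\T$ contributes nothing to the entries of $B$ that survive in $\widetilde B$. It follows that
\[
R\le\sum_d\big\|\W_{(d)}\Z_{(d)}^T+\Z_{(d)}\W_{(d)}^T\big\|_F^2\le4D\|\W\|_F^2\le\frac{8D\eta\varepsilon}{\delta^2}=\delta\varepsilon .
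\]
Since $\langle h\Z,\Z\rangle<-\delta$, the inequality in (\ref{optimal}) gives $0\le-\delta+\delta/2+\eta<0$, a contradiction. \qed
\end{proof}

\subsection{Rounding the residual}

Applying Theorem \ref{hoffman} directly to the vectors $e_\omega$ would cost a factor exponential in $m$. Removable sets are thin, and this reduces the exponent to $\Lambda$.

\begin{lemma}\label{round}
Let $h\in\R^m$ and $\delta\ge0$, and suppose that $F=\{\omega:h_\omega<-\delta\}$ is removable. There is an integer matrix $A$ with $2m$ columns such that:
\begin{enumerate}
\item[(a)] every entry of $A(h,-h)$ is at least $-2\delta$;
\item[(b)] if $A(x,y)\ge0$, then $g=(x-y)/2$ satisfies $g_\omega\ge0$ for $\omega\notin F$, and $g_\omega=0$ whenever $|h_\omega|\le\delta$;
\item[(c)] all minors of $A$ are at most $\Delta=e^{C_D\Lambda}$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The shape of $F$.} In each mode, list the indices in order of nondecreasing $h^{(d)}_i$, and call the place of an index in this list its \emph{position}. Order $\Omega$ coordinatewise by positions. Then $F$ is closed downwards. For $\omega\in\Omega$, let $r_1\ge r_2\ge r_3$ be the three largest positions of its coordinates.

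If $\omega\in F$, then $F$ contains a box with sides $r_1,r_2,r_3,1,\ldots,1$. The entries of $\sum_d\T\times_dN^{(d)}$ in this box depend on only $r_1+r_2+r_3+D-3\le Dr_1$ rows of the matrices $N^{(d)}$. Surjectivity forces $r_1r_2r_3\le Dr_1n_1$, that is, $r_2r_3\le Dn_1$.

A minimal element of $\Omega\setminus F$ either has all positions equal to one or is obtained from an element of $F$ by increasing one position by one. We always have $r_2\le n_2$ and $r_3\le n_3$. Hence every minimal element of $\Omega\setminus F$ satisfies
\begin{equation}\label{thin}
r_2r_3\le4Dn,\qquad r_3\le k':=\min(n_3,2\sqrt{Dn}).
\end{equation}

\emph{The system.} Impose the following conditions on $g\in\R^m$.
\begin{enumerate}
\item[(i)] For each minimal element $\omega$ of $\Omega\setminus F$, require $g_\omega\ge0$, with equality if $h_\omega\le\delta$.
\item[(ii)] If the index $u$ directly follows $v$ in the list of one mode, require $g_u-g_v\ge0$, with equality if $h_u-h_v\le2\delta$.
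\end{enumerate}
The vector $h$ violates each condition by at most $2\delta$. Every solution $g$ has the properties in (b). Indeed, given $\omega\notin F$, choose a minimal element $\omega'\le\omega$ of $\Omega\setminus F$. Then $g_\omega\ge g_{\omega'}\ge0$. If also $h_\omega\le\delta$, then $-\delta\le h_{\omega'}\le h_\omega\le\delta$. All increments of $h$ between $\omega'$ and $\omega$ are then at most $2\delta$, so $g_\omega=g_{\omega'}=0$.

We now double the variables, as in \cite{HMNT}. In (i), let $u,v$ be the coordinates of $\omega$ with positions $r_1,r_2$, and let $w$ range over the other coordinates. Replace $g_\omega$ by the two forms
\[
x_u-y_v+\sum_wx_w,\qquad x_v-y_u-\sum_wy_w .
\]
In (ii), replace $g_u-g_v$ by the two forms $x_u-x_v$ and $y_v-y_u$. Impose the original condition on both forms, and write each equality as two inequalities. This defines the system $A(x,y)\ge0$.

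The average of the two forms is the original form evaluated at $(x-y)/2$. At $(h,-h)$, each of them equals the original form evaluated at $h$. This proves (a) and (b).

\emph{The minors.} Call the coefficients of the variables $x_w,y_w$ \emph{extra} entries, and the other two nonzero entries of each row \emph{main} entries. The main entries form the incidence matrix of a directed graph, which is totally unimodular. Each column inherits a position, and at most $2D$ columns share a position.

Let $A'$ be a nonsingular square submatrix. If one of its columns has a single nonzero entry, deleting that entry's row and column preserves $|\det A'|$. We may thus assume that every column has at least two nonzero entries. Let $b$ be the size of $A'$, and let $c_v$ be the number of extra entries in its column $v$. Write each column as its main part plus $c_v$ signed unit vectors. Multilinearity and total unimodularity give
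\begin{equation}\label{det}
|\det A'|\le\prod_v(1+c_v).
\end{equation}

Fix $1\le r\le k'$, and let $V_r$ be the set of columns of $A$ with position at most $4Dn/r$. Then $|V_r|\le8D^2n/r$. By (\ref{thin}), all extra entries lie in $V_r$. The $b$ rows of $A$ used in $A'$ have $2b$ main entries in total, and at least $2(b-|V_r|)$ of these lie outside $V_r$. So at most $2|V_r|$ of these rows have a main entry in $V_r$. By (\ref{thin}) again, these include every row with an extra entry of position at least $r$. Therefore
\[
\sum_{v:\ \mathrm{position}(v)\ge r}c_v\le\frac{16D^3n}r .
\]
At most $2Dr$ columns have position in $[r,2r)$. Concavity of the logarithm and (\ref{det}) now give
\[
\log|\det A'|\le\sum_{r=1,2,4,\ldots\le k'}2Dr\log\Big(1+\frac{8D^2n}{r^2}\Big).
\]
Each logarithm is at most $C_D\log(2n/k^2)+2\log_+(k/r)$. We have $\sum_rr\le2k'\le4\sqrt D\,k$ and $\sum_rr\log_+(k/r)\le Ck$. Hence $\log|\det A'|\le C_D\Lambda$. \qed
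\end{proof}

\subsection{Proof of the upper bound}

Let $q\in\K$, let $\delta=1/(8m^{3/2}\Delta)$, and let $\eta=\delta^3/(8D)$. The function $J$ of Lemma \ref{second} is continuous and coercive, so it has a minimizer $\Y$. We claim that
\begin{equation}\label{step}
\|\lambda(\Y)-q\|_2\le\tfrac12\|\lambda(\X)-q\|_2,\qquad\|\Y-\X\|_F^2\le\eta^{-1}\|\lambda(\X)-q\|_2 .
\end{equation}
The second inequality follows from $J(\Y)\le J(\X)$.

Suppose that the first fails. Change bases in $\X$ and $\Y$ together so that $\Y$ is in HOSVD form, and let $\varepsilon,h,F$ be as in Lemma \ref{second}. By Lemma \ref{round} and Theorem \ref{hoffman}, there is a vector $g$ with the properties in Lemma \ref{round}(b) and
\[
\|g-h\|_2\le4m^{3/2}\Delta\delta=\tfrac12 .
\]
Since $F$ is removable and $q\in\K$, we have $\langle g,q\rangle\ge0$. As $\|h\|_2=1$, it follows that
\[
\langle g,\lambda(\Y)\rangle\ge\langle g,\lambda(\Y)-q\rangle=\varepsilon\langle g,h\rangle\ge\varepsilon/2 .
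\]
On the other hand, $|g_\omega|\le\frac32\sqrt D$. By (\ref{hosvd}) and (\ref{gradient}),
\[
\langle g,\lambda(\Y)\rangle=\sum_{|h_\omega|>\delta}g_\omega\Y_\omega^2\le\frac{3\sqrt D}2\cdot\frac{2\eta\varepsilon}{\delta^2}=\frac{3\delta\varepsilon}{8\sqrt D}<\frac\varepsilon2 .
\]
This contradiction proves (\ref{step}).

Now repeat the construction with $\Y$ in place of $\X$. The resulting sequence converges to a tensor with squared spectrum $q$, and its total displacement is at most
\[
\sum_{j\ge0}\big(2^{-j}\eta^{-1}\|\lambda(\X)-q\|_2\big)^{1/2}.
\]
Thus (\ref{bound}) holds with $\kappa=12/\eta\le e^{C_D\Lambda}$. \qed

\section{Distant tensors with almost the same spectrum}\label{lower}

\subsection{The exponent}

The square root in (\ref{bound}) is already needed at the orthogonally decomposable tensor $\X=\sqrt2\,e_1^{\otimes3}+e_2^{\otimes3}$. For small $\varepsilon>0$, let
\[
q=\big((2-\varepsilon,1+\varepsilon),(2,1),(2,1)\big).
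\]
This is the squared spectrum of the tensor supported on $111,122,212,221$ with squared entries $\frac{3-\varepsilon}2,\frac{1-\varepsilon}2,\frac{1+\varepsilon}2,\frac{1+\varepsilon}2$. The functions $\lambda_1^{(1)}$ and $\lambda_1^{(2)}$ are smooth near $\X$ and have the same value and gradient at $\X$. Hence $\lambda(\Y)=q$ forces $\|\Y-\X\|_F\ge c\sqrt\varepsilon$. Padding with zeros gives the same conclusion in every format with $n_3\ge2$.

\subsection{The constant}

We work on a face of $\K$ defined by one of Klyachko's basic inequalities \cite{Klyachko}. On this face, a tensor determines a table with three families of prescribed sums. We arrange for a small change in these sums to be amplified along a chain. Related chains are used for transportation polytopes in \cite{DO} and for the scaling of specially supported tensors in \cite{FR}. Here the support is not prescribed, so the spectrum itself has to force the structure.

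\begin{proposition}\label{example}
Let $p\ge2$ and $\ell\ge1$ be integers such that
\begin{equation}\label{format}
n_3\ge4\ell+2,\qquad n_2\ge2\ell(p+1),\qquad n_1\ge2\ell(p+1)(4\ell+2).
\end{equation}
There are tensors $\X^+,\X^-$, with the same Frobenius norm in $[1,2]$, such that
\[
\|\lambda(\X^+)-\lambda(\X^-)\|_2\le p^{-\ell},
\]
while every $\Y$ with $\lambda(\Y)=\lambda(\X^-)$ satisfies $\|\Y-\X^+\|_F\ge cp^{-4}$.
\end{proposition}

\begin{proof}
\emph{The table.} Its rows are indexed by $(t,i)$ with $|t|\le\ell$ and $i\in\{0,1\}$. Its columns are indexed by $(t,j)$ with $1\le|t|\le\ell$ and $0\le j\le p$. Rows, or columns, with the same $t$ form a block. List the blocks as follows: first row block $0$; then, for $t=1,\ldots,\ell$, column blocks $t,-t$ and row blocks $t,-t$. Give them the offsets $3p^\ell\cdot2^0,\ 3p^\ell\cdot2^1,\ldots$ in this order, and define
\[
a_{t,i}=\text{offset}+i\,p^{|t|},\qquad b_{t,j}=\text{offset}+j\,p^{|t|-1}.
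\]
The \emph{energy} of the cell in row $u$ and column $v$ is $a_u+b_v$. A cell has \emph{level} $r$ if its energy is the $r$-th smallest of the distinct energies. Cells of equal energy lie in the same row block and the same column block, and in different rows. So each level has at most two cells.

For $t\ne0$, put $t'=t-\operatorname{sgn}t$. Each of the following $p+1$ pairs of cells forms a level:
\begin{align*}
&\big((t',0),(t,j)\big)\ \text{ and }\ \big((t',1),(t,j-1)\big),\qquad1\le j\le p,\\
&\big((t,1),(t,0)\big)\ \text{ and }\ \big((t,0),(t,p)\big).
\end{align*}
Call these levels \emph{active}. Let $\Xi_t$ be the table with $+1$ in the first cell and $-1$ in the second cell of each of these pairs. Its column sums vanish. Its only nonzero row sums are
\begin{equation}\label{rows}
p\ \text{ at }(t',0),\qquad-p\ \text{ at }(t',1),\qquad-1\ \text{ at }(t,0),\qquad1\ \text{ at }(t,1).
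\end{equation}
Let $\Phi$ be the table equal to $r^{-2}$ on level $r$, and put
\[
P^\pm=\Phi\pm\theta\sum_{t\ne0}\operatorname{sgn}(t)\,p^{-|t|}\,\Xi_t,\qquad\theta=c_0p^{-3}.
\]
Every cell in a block of index larger than $|t|$ in absolute value has higher energy than the cells supporting $\Xi_t$. The latter therefore have level at most $(4|t|+2)\cdot2|t|(p+1)\le18pt^2$. Since $t^62^{-|t|}$ is bounded, a small absolute constant $c_0$ ensures that $|P^\pm-\Phi|\le r^{-3}/8$ on level $r$. Also $r^{-2}-(r+1)^{-2}\ge r^{-3}/2$. So both tables are positive, and
\begin{equation}\label{gap}
\text{each entry of level $r$ exceeds each entry of higher level by at least $r^{-3}/4$.}
\end{equation}
In particular, the row sums decrease strictly with $a_u$, and the column sums with $b_v$.

\emph{The tensors.} For a positive table $P$, let
\[
\X(P)=\sum_{u,v}\sqrt{P_{uv}}\ e_{(u,v)}\otimes e_v\otimes e_u\otimes e_1\otimes\cdots\otimes e_1 ,
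\]
where the factors are standard basis vectors and $e_1$ is used in the modes $d\ge4$. Its Gram matrices are diagonal. Their nonzero eigenvalues in modes $1,2,3$ are the entries, the column sums and the row sums of $P$, respectively.

Put $\X^\pm=\X(P^\pm)$. Both squared norms equal the sum of the entries of $\Phi$, which lies in $[1,4]$. The tables $P^+$ and $P^-$ differ by exchanging the two entries of each active level. They have the same column sums. By (\ref{rows}), they also have the same row sums, except in the four rows $(\pm\ell,i)$, where the difference is $\pm2\theta p^{-\ell}$. This proves the first assertion.

\emph{Rigidity.} Let $\lambda(\Y)=\lambda(\X^-)$. Let $x_u$ be a unit eigenvector of $G^{(3)}(\Y)$ whose eigenvalue is the sum of row $u$ of $P^-$. Define $y_v$ in the same way from $G^{(2)}(\Y)$ and the column sums. Put
\[
P_{uv}=\|\Y\times_2y_v^T\times_3x_u^T\|_F^2 .
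\]
The table $P$ has the same row and column sums as $P^-$. We claim that $P=P^-$.

The modes $d\ge4$ of $\Y$ have rank one. So the joint Gram matrix of modes $2$ and $3$ has the entries of $P^-$ as its nonzero eigenvalues, and the entries of $P$ are its diagonal entries on the vectors $y_v\otimes x_u$. By Schur's theorem, any $j$ entries of $P$ sum to at most the $j$ largest entries of $P^-$. In view of (\ref{gap}),
\[
S(E):=\sum_{a_u+b_v\le E}(P^-_{uv}-P_{uv})\ge0\qquad\text{for all }E .
\]
But $\int S(E)\,dE=\sum_{u,v}(a_u+b_v)(P_{uv}-P^-_{uv})=0$, because the row and column sums agree. Hence $S=0$, and the two tables have the same sum on each level.

On an inactive level, $P^-$ is constant. Apply Schur's theorem to one cell of that level together with all lower levels. This gives $P\le P^-$ on the level, and therefore $P=P^-$ there.

So $P-P^-$ is supported on the active levels and sums to zero on each of them. Its column sums vanish, which forces $P-P^-=\sum_tz_t\Xi_t$ for some numbers $z_t$. Its row sums vanish too. By (\ref{rows}), this gives $z_{\pm\ell}=0$ and then, working inwards, $z_t=0$ for all $t$. The claim follows.

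\emph{The distance.} Let $\tau=\|\Y-\X^+\|_F$, and take $u=(0,0)$ and $v=(1,1)$. The cell $(u,(1,0))$ has level $1$, and the cell $(u,v)$ has level $2$. By (\ref{gap}), the sum of row $u$ of $P^+$ is separated from the other eigenvalues of $G^{(3)}(\X^+)$ by at least $1/32$. The same holds for the sum of column $v$ and $G^{(2)}(\X^+)$.

These two sums are the same for $P^+$ and $P^-$, and the Gram matrices of $\Y$ and $\X^+$ differ by at most $4\tau$ in operator norm. So the components of $x_u$ and $y_v$ orthogonal to $e_u$ and $e_v$, respectively, have norm at most $128\tau$. Consequently,
\[
2\theta/p=|P^+_{uv}-P^-_{uv}|=|P^+_{uv}-P_{uv}|\le C\tau ,
\]
which is the second assertion. \qed
\end{proof}

To complete the proof of Theorem \ref{main}, take
\begin{equation}\label{choice}
\ell=\lfloor k/6\rfloor,\qquad p=\lfloor2n/k^2\rfloor\ge2 .
\end{equation}
Since $k\ge\sqrt{n_3}$, the integer $\ell$ is large when $n_3$ is. We have $4\ell+2\le k\le n_3$ and $2\ell(p+1)\le3\ell p\le n/k\le n_2$, so (\ref{format}) holds. Proposition \ref{example} gives $\kappa\ge cp^{\ell-8}\ge e^{c\Lambda}$. \qed

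For cubic tensors, $p=2$. The distance in Proposition \ref{example} is then at least an absolute constant, so no dimension-free modulus of continuity can replace (\ref{bound}).

\section{Applications}
\subsection{The inequalities satisfied by the spectrum}

Horn's inequalities for sums of Hermitian matrices have coefficients $0$ and $\pm1$. For $n\times n\times n$ tensors, the bound in \cite{BCMW} on the coefficients needed to describe $\K$ is $2^{O(n\log n)}$. The next result shows that the true size is $2^{\Theta(\sqrt n)}$.

\begin{corollary}
Let $\beta$ be the least number such that $\K$ is defined by homogeneous linear inequalities with integer coefficients of absolute value at most $\beta$. Then $\beta\le e^{C_D\Lambda}$. If $n_3$ exceeds an absolute constant, then $\beta\ge e^{c\Lambda}$.
\end{corollary}

\begin{proof}
The cone $\K$ is defined by the ordering of each block and by the inequalities $\langle h,q\rangle\ge0$ for which $F=\{\omega:h_\omega<0\}$ is removable. For such an $h$, apply Lemma \ref{round} with $\delta=0$. The vector $(h,-h)$ lies in the cone $\{A(x,y)\ge0\}$. By Cramer's rule, this cone is generated by integer vectors with entries at most $\Delta$ in absolute value. For each generator $(x,y)$, the inequality $\langle x-y,q\rangle\ge0$ is valid on $\K$, by Lemma \ref{round}(b). Hence $\beta\le2\Delta$.

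For the lower bound, choose $\ell,p$ as in (\ref{choice}). By setting coordinates of $q$ to zero, we may assume that equality holds in (\ref{format}) and that $n_d=1$ for $d\ge4$. List the numbers $a_u$, the numbers $b_v$ and the cell energies in nondecreasing order, as vectors $a$, $b$ and $E$. The use of Schur's theorem above shows that
\begin{equation}\label{basic}
\langle a,q^{(3)}\rangle+\langle b,q^{(2)}\rangle-\langle E,q^{(1)}\rangle\ge0\qquad\text{on }\K .
\end{equation}
For every $t\ne0$ and small $z>0$, equality holds at the two squared spectra $\lambda(\X(\Phi\pm z\Xi_t))$.

By Farkas' lemma, (\ref{basic}) is a positive combination of some inequalities from any given description of $\K$. Each of these is tight at the same points. Let $a'$ be the mode-$3$ coefficient vector of one of them. The two squared spectra differ only in mode $3$, so (\ref{rows}) gives
\[
a'_{t,1}-a'_{t,0}=p\,(a'_{t',1}-a'_{t',0})\qquad\text{for all }t\ne0 .
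\]
Since $a_{0,1}\ne a_{0,0}$, at least one of these inequalities has $a'_{0,1}\ne a'_{0,0}$. For that inequality, $2\beta\ge|a'_{\ell,1}-a'_{\ell,0}|\ge p^\ell$. \qed
\end{proof}

\subsection{Optimization of functions of the spectrum}

Theorem \ref{main} transfers optimization problems between tensors and the cone $\K$, with no decomposability assumption.

\begin{corollary}
\begin{enumerate}
\item[(i)] Let $f:\K\to\R$. A tensor $\X$ is a local minimizer of $f\circ\lambda$ if and only if $\lambda(\X)$ is a local minimizer of $f$. If $f$ is convex, every local minimizer of $f\circ\lambda$ is global.
\item[(ii)] Let $\phi$ be $1$-Lipschitz for the Frobenius norm, and let $\mathcal C\subset\K$ be nonempty and closed. Then
\[
\inf_{\lambda(\X)\in\mathcal C}\phi(\X)=\inf_\X\Big\{\phi(\X)+\sqrt{\kappa\operatorname{dist}(\lambda(\X),\mathcal C)}\Big\}.
\]
The least constant for which this always holds is the least $\kappa$ in Theorem \ref{main}.
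\end{enumerate}
\end{corollary}

\begin{proof}
The map $\lambda$ is continuous, and (\ref{bound}) shows that it is open onto $\K$. This gives (i).

For (ii), the right side is at most the left side because the penalty vanishes on feasible tensors. Conversely, by (\ref{bound}), every $\X$ is within $\sqrt{\kappa\operatorname{dist}(\lambda(\X),\mathcal C)}$ of a feasible tensor. Finally, taking $\mathcal C=\{q\}$ and $\phi=\|\cdot-\X\|_F$ recovers (\ref{bound}). \qed
\end{proof}

For example, if $s\ge0$, then $\|\sigma(\X)-s\|_2^2$ is a convex function of $\lambda(\X)$. The least squares problem for constructing a real tensor with a prescribed spectrum therefore has no spurious local minimum.

\end{document}
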